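# Extracting Rules from Tree Ensembles Grown on the Same Data: A Square-Root Improvement of the Oracle Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule extraction replaces a tree ensemble by a short weighted list of its rules. Liu, Mazumder and Radchenko (2025) proved that least squares extraction of $K$ rules competes with the best $K$ rules of the ensemble, with a remainder of order $KD\log(enp)/n$ for depth $D$, sample size $n$ and $p$ features. We construct an estimator that, at any fixed confidence level, has the remainder

$$\frac1n\min\Big\{KD\log(enp),\;\; K\log(em)\sqrt{KD\log(enp)},\;\; K\log(em)\sqrt n\Big\},$$

where $m$ is the number of nodes in the ensemble. The ensemble algorithm is arbitrary, it is trained on the same data, and the output consists of at most $K$ of its rules. The second term is the square root of the first in its explicit dependence on depth and dimension. The third involves neither. Our estimator reruns the ensemble algorithm on slightly perturbed responses. We prove that the earlier rate cannot be improved from the data and the fitted ensemble alone. We also prove that, for fixed $K$, the expected excess error of our estimator is optimal up to logarithmic factors.

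## 1 Introduction

Random forests (Breiman, 2001) and boosted trees (Friedman, 2002) predict well but contain far more rules than a person can read. Liu, Mazumder and Radchenko (2025), henceforth LMR, select a few of these rules by least squares under a budget $K$. Their main theorem concerns fixed-design regression with $N(0,\sigma^2)$ errors. It states that, with probability at least $1-\delta$,

$$\|\widehat f_k-f^*\|_n^2\lesssim \inf_{f\in\mathcal C_k(K)}\|f-f^*\|_n^2+\sigma^2r_k+\frac{\sigma^2\log(1/\delta)}n,\tag{1}$$

where

$$r_1=\frac{KD\log(enp)}n,\qquad r_2=r_3=\frac{K\log(enp)}n .$$

Here $\mathcal C_k(K)$ is the class of rule sets that can be extracted from the fitted ensemble, and $k$ indexes three ways of charging rules to the budget. We quote the theorem without its ridge penalty, which only enlarges the right-hand side.

The rates $r_k$ pay for every rule that the ensemble could have contained, however small the ensemble is. As an example, let $p=n$, let feature $j$ be the indicator of observation $j$, and let $f^*=0$. Take the ensemble to be one greedy stump, which has three nodes. The stump isolates the most extreme response, and least squares with $K=1$ has error at least $(2-o_P(1))\sigma^2\log(n)/n$. The oracle has error zero. Had the stump been chosen independently of the data, least squares would have had error of order $\sigma^2/n$. With deep trees or very many features, this cost of using the data twice can make (1) uninformative.

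**Motivation:**

> If an ensemble has already been grown on all of the data, by an arbitrary algorithm, must rule extraction pay for the entire search that the algorithm could have made?

We show that it need not. Let $H\asymp\min(nr_k,n)$ be the complexity of that search, and let $h\asymp K\log(em)$ be the complexity of choosing among the $m$ nodes actually grown. Our contributions are the following.

- We propose an estimator whose output is a feasible rule set of the original ensemble, under the same budget and constraints as in LMR (§2).
- We prove that it satisfies (1), and that at any fixed confidence level its remainder is also at most of order $\sigma^2h\sqrt H/n$. This remainder vanishes whenever $K\log(em)=o(\sqrt n)$, with no condition on $D$ or $p$ (§3, Theorem 1).
- We prove two lower bounds. Estimators that see only the data and the fitted ensemble cannot improve on $\sigma^2H/n$. For fixed $K$, no estimator improves on our expected excess error by more than a power of $\log H$ (§3, Theorem 2).

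### 1.1 Preliminaries and Related Work

**Rules and Pruning:** A node of a tree defines a rule, namely the conjunction of the split conditions leading to it. Friedman and Popescu (2008) and Meinshausen (2010) select rules by convex optimization, while LMR select rules and their depths jointly by integer programming. Recent pruning methods also guarantee agreement with the original ensemble (Akkerman et al., 2026; Yajima and Matsui, 2026). We study error relative to the regression function.

**Oracle Inequalities:** For a nonrandom dictionary of size $m$, a remainder of order $\sigma^2K\log(em)/n$ is classical; see Rigollet and Tsybakov (2011). Bellec (2016) treats data-dependent families of supports and obtains leading constant one. His remainder involves the logarithm of the size of the ambient dictionary, which for rules leads back to $r_1$. Xu, Ghosh and Tan (2026) prove random-design oracle inequalities for optimal trees and likewise pay $\log(np)$ per split. Bellec and Zhang (2021) obtain a remainder of square-root type when Stein's unbiased risk estimate is used to select among Lipschitz estimators. That result does not cover tree ensembles, which are discontinuous in the response.

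**Randomized Responses:** Adding and subtracting Gaussian noise splits an observation into two independent ones. This device appears in aggregation (Nemirovski, 2000), risk estimation (Oliveira, Lei and Tibshirani, 2024) and selective inference (Leiner et al., 2025). Used directly, it compares an estimator with the oracle of a different ensemble, grown on noisier data. Work on sample amplification (Axelrod et al., 2020, 2024) shows that a fraction of order $H^{-1/2}$ of the data in an $H$-dimensional model can be imitated almost undetectably, and that a pilot estimator can be used for this. The square root in our bound comes from that idea.

**Our Approach:** Closeness in distribution does not by itself give a comparison with the ensemble that was actually observed. We therefore generate a nearly stationary Markov chain of responses that starts at the observed one. The recurrence argument of Kac (1947) shows that if the observed ensemble contains a good rule set, then some later ensemble along the chain probably does too. The first step of the chain supplies a validation vector independent of all the later ensembles. We combine chains of different lengths in the manner of Lepski (1990).

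Our second lower bound uses random coding and information densities, as in Polyanskiy, Poor and Verdú (2010). Elder (2016) earlier used error-correcting codes as obstacles to adaptive data analysis.

## 2 Proposed Estimator

**Notation:** The design $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ is fixed. We identify a function with its vector of values on the design, and write $\|\cdot\|$ for the Euclidean norm and $\|f\|_n^2=\|f\|^2/n$. For a finite union $\mathcal S$ of subspaces, $\Pi_{\mathcal S}(v)$ is a point of $\mathcal S$ nearest to $v$, with ties broken measurably.

An *ensemble algorithm* is any measurable map from a response vector and an independent random seed to a collection of binary trees with axis-aligned splits. The trees have depth at most $D$ and at most $m$ nodes in total.

Following LMR, the cost of a node is one ($k=1$), its depth ($k=2$), or the number of distinct features in its rule ($k=3$). A set of nodes is *feasible* if its total cost is at most the integer $K\ge1$ and no member is an ancestor of another. The class $\mathcal C_k(K)$ consists of the linear combinations of the indicators of a feasible set. LMR multiply each indicator by the mean response in its node, which almost surely gives the same class.

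We fix $k$, write $\mathcal C$ for the class obtained from the observed response $y$, and write $\widehat f=\Pi_{\mathcal C}(y)$ for the LMR estimator. Put

$$h=2K\log(em),\qquad H=\min(4nr_k,\,n).$$

If $4nr_k\le n$, let $\mathcal F$ consist of all linear combinations of the constant function and any rules of depth at most $D$ with total cost at most $K$. Otherwise let $\mathcal F=\mathbb R^n$. In both cases $\mathcal F$ is nonrandom and contains $\mathcal C$.

### 2.1 Formulation

**A Round of Length $N\ge2$:** Let $Z_0,Z_1,\dots$ be fresh independent $N(0,I_n)$ vectors, and set

$$\rho=1-\frac1{30N\sqrt{H\log(N+1)}}.$$

1. *Split.* Form $U=y+\sigma Z_0$ and $V_0=y-\sigma Z_0$. Compute the pilot $g=\Pi_{\mathcal F}(U)$.
2. *Regrow.* For $t=1,\dots,N$, let
$$V_t=g+\rho(V_{t-1}-g)+\sigma\sqrt{2(1-\rho^2)}\,Z_t.\tag{2}$$
Run the ensemble algorithm on the response $(U+V_t)/2$ with a fresh seed. Let $\mathcal C^{(t)}$ be the resulting class of feasible rule sets.
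3. *Validate.* Form
$$W=V_0-\sigma\rho\sqrt{2/(1-\rho^2)}\,Z_1,\tag{3}$$
and return $\Pi_{\mathcal C^{(1)}\cup\dots\cup\,\mathcal C^{(N)}}(W)$.

**Combining the Rounds:** Longer rounds fail less often but have noisier validation vectors. Define

$$\Lambda(N)=N(h+2\log N)\sqrt{H\log(N+1)},\qquad R_j=\sigma\sqrt{\Lambda(2^j)}.$$

Let $J$ be the largest $j\ge1$ with $\Lambda(2^j)\le H$, or $J=0$ if there is none. For $1\le j\le J$, let $G_j$ be the output of a round of length $2^j$. Start from $b_{J+1}=\widehat f$ and, for $j=J,\dots,1$, put

$$b_j=\begin{cases}G_j&\text{if }\|G_j-b_{j+1}\|\le224R_j,\\ b_{j+1}&\text{otherwise.}\end{cases}$$

Our estimator is

$$\widetilde f=\Pi_{\mathcal C}(b_1).\tag{4}$$

### 2.2 Practical Considerations

By (4), the regrown ensembles contribute no rules to the output. The estimator does not depend on a confidence level. It grows at most $2\sqrt H/h$ additional ensembles, and each projection onto $\mathcal C$ or $\mathcal C^{(t)}$ is an instance of the LMR problem without the ridge term.

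The pilot is expensive when $\mathcal F\ne\mathbb R^n$, because it searches over all rules. One may always take $\mathcal F=\mathbb R^n$ and $H=n$ instead. Then $g=U$, and Theorem 1 holds with $H=n$. Our constants are chosen for the proofs, and we make no claim about empirical performance.

## 3 Statistical Theory

This section states the upper and lower bounds. Appendix A contains the proofs.

**Setting.** As in LMR, $y_i=f^*(\mathbf x_i)+\epsilon_i$ with independent $N(0,\sigma^2)$ errors. The design, the function $f^*$ and the ensemble algorithm are arbitrary. Except in Corollary 2, $\sigma$ is known. Probabilities refer to the errors and all auxiliary randomness.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide universal constants. We write

$$\mathcal O_k=\inf_{f\in\mathcal C_k(K)}\|f-f^*\|_n^2$$

for the error of the oracle. This is the random quantity in (1), computed from the ensemble grown on the observed response.

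**Results.** Our main result contains the bound (1) as its first alternative.

**Theorem 1.** *Let $k\in\{1,2,3\}$, $\delta\in(0,1)$ and $\ell=\log(e/\delta)$. With probability at least $1-\delta$,*

$$\|\widetilde f-f^*\|_n^2\lesssim\mathcal O_k+\frac{\sigma^2}n\min\left\{H+\ell,\;\frac{(h+\ell)\sqrt{H\ell}}{\delta}\right\}.$$

**Remark 1.** For fixed $\delta$, the remainder is $o(\sigma^2r_1)$ whenever $K\log^2(em)=o(D\log(enp))$. For $k=2,3$, the corresponding condition is $K\log^2(em)=o(\log(enp))$. Outside these ranges we retain the rate in (1) and claim no improvement.

The table illustrates the gain for $k=1$, with $K$, $\sigma$ and $\delta$ fixed and $0<\alpha<1$.

| Regime | Remainder in (1) | Remainder in Theorem 1 |
|---|---|---|
| $m$ and $D$ fixed | $\log(np)/n$ | $\sqrt{\log(np)}/n$ |
| $m$ and $D$ fixed, $\log p=n^\alpha$ | $n^{\alpha-1}$ | $n^{\alpha/2-1}$ |
| $D=n^\alpha$, $m$ and $p$ polynomial in $n$ | $n^{\alpha-1}\log n$ | $n^{\alpha/2-1}\log^{3/2}n$ |
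| $D$ and $p$ arbitrary, $m$ polynomial in $n$ | need not vanish | $n^{-1/2}\log n$ |

Since one estimator serves every $\delta$, the bound can be integrated.

**Corollary 1.** *For a universal constant $C$,*

$$\mathbb E\big(\|\widetilde f-f^*\|_n^2-C\mathcal O_k\big)_+\lesssim\frac{\sigma^2}n\min\big\{H,\;h\sqrt H\log^{5/2}(eH)\big\}.$$

When $r_k$ is small enough, the noise level can be estimated.

**Corollary 2.** *Suppose that $4r_k\le n^{-1/2}$. Let $\widehat\sigma^2$ be the smallest element of $\{e^{j/\sqrt n}:j\in\mathbb Z\}$ that is at least $\|y-\widehat f\|_n^2$, and compute $\widetilde f$ with $\widehat\sigma$ in place of $\sigma$. For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, such that with probability at least $1-\delta$,*

$$\|\widetilde f-f^*\|_n^2\le C_\delta\Big(\mathcal O_k+\frac{\sigma^2}n\min\{H,\,h\sqrt H\}\Big).$$

We turn to lower bounds. Let

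$$H_*=\min\Big\{n,\;KD\log\frac{enp}{(KD)^2}\Big\}.$$

For $k=1$ we have $H_*\asymp H$ whenever $np\ge(KD)^3$.

**Theorem 2.** *There are universal constants $c,C_0>0$ with the following property. Suppose that $D\ge2$, $p\ge KD$, $n\ge16KD$ and $H_*\ge C_0$. Say that an estimator $\bar f$ fails if*

$$\mathcal O_1=0\qquad\text{and}\qquad\|\bar f-f^*\|_n^2\ge c\,\sigma^2H_*/n .$$

*There is a design for which both statements below hold.*

*(a) Let $\bar f$ be any function of $y$, the fitted ensemble and independent randomness. For some $f^*$ and some ensemble algorithm that grows at most $2K$ trees, $\bar f$ fails with probability at least $1/3$.*

*(b) For each integer $M\ge4$, there is a deterministic ensemble algorithm that grows at most $KM$ trees and has the following property. Every estimator, even one with full knowledge of this algorithm, fails for some $f^*$ with probability at least $c\min\{1,\log(M)/\sqrt{H_*}\}$.*

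**Remark 2.** Part (a) shows that the LMR rate is optimal for estimators of their kind. An improvement valid for all ensemble algorithms must use information about the algorithm, as (2) does.

**Remark 3.** By part (b), for any constant $C$, the expectation in Corollary 1 cannot be made smaller in order than

$$\frac{\sigma^2}n\min\big\{H_*,\;\log(M)\sqrt{H_*}\big\}.$$

In this example $m\le KM(2D+1)$ and $KD\le H_*$. Hence, when $H_*\asymp H$, Corollary 1 is optimal up to a factor $K\log^{7/2}(eH)$. Part (b) also shows that the factor $1/\delta$ in Theorem 1 cannot be replaced by a smaller power of $1/\delta$.

Two questions remain open. We have not determined the optimal dependence on $K$. We have also shown that the factor $\sqrt H$ is needed in expectation, but not that it is needed at a fixed confidence level.

## Appendix A. Proofs of the Results in Section 3

Let $\theta$ be the vector of values of $f^*$, and let $A=\operatorname{dist}(\theta,\mathcal C)=\sqrt{n\mathcal O_k}$. We use two standard facts (Boucheron, Lugosi and Massart, 2013, Theorems 3.20 and 5.6). If $Z\sim N(0,I)$ and $\varphi$ is $\lambda$-Lipschitz, then

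$$\operatorname{Var}\varphi(Z)\le\lambda^2,\qquad\mathbb P\big(\varphi(Z)>\mathbb E\varphi(Z)+\lambda\sqrt{2x}\big)\le e^{-x}\quad(x>0).$$

Say that a set has *complexity at most $a$* if it is a union of at most $e^a$ linear subspaces, each of dimension at most $a$. The next three lemmas are proved in §A.5–A.7. The first two are versions of the argument in LMR. The third is the main step.

**Lemma 1.** *The set $\mathcal F$ has complexity at most $H$. Every realization of $\mathcal C$ or $\mathcal C^{(t)}$ has complexity at most $h$.*

**Lemma 2.** *Let $Z\sim N(0,s^2I_n)$ and $a,x>0$.*

*(i) Fix at most $e^{2a}$ subspaces of dimension at most $2a$. With probability at least $1-e^{-x}$, every $v$ in their union satisfies $|\langle Z,v\rangle|\le\frac72s\sqrt{a+x}\,\|v\|$.*

*(ii) Fix a set $\mathcal V$ of complexity at most $a$. With probability at least $1-e^{-x}$, every nonempty finite union of subspaces $\mathcal S\subseteq\mathcal V$ satisfies*

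$$\|\Pi_{\mathcal S}(\theta+Z)-\theta\|\le\operatorname{dist}(\theta,\mathcal S)+7s\sqrt{a+x}.$$

**Lemma 3.** *For $1\le j\le J$,*

$$\mathbb P\big(A\le R_j\ \text{ and }\ \|G_j-\theta\|>56R_j\big)\le6\cdot2^{-j}.$$

### A.1 Proof of Theorem 1

The definition of $\Lambda$ gives $\sqrt2\le R_{j+1}/R_j\le3$ for all $j\ge1$. Since $\|b_i-b_{i+1}\|\le224R_i$, summing a geometric series yields

$$\max\big\{\|b_1-b_j\|,\ \|b_1-b_{j+1}\|\big\}\le800R_j\qquad(1\le j\le J).\tag{5}$$

By (4), $\|\widetilde f-b_1\|=\operatorname{dist}(b_1,\mathcal C)\le A+\|b_1-\theta\|$. Therefore

$$\|\widetilde f-\theta\|\le A+2\|b_1-\theta\|.\tag{6}$$

If $J\ge1$ then $R_J\le\sigma\sqrt H$, and if $J=0$ then $b_1=\widehat f$. In both cases,

$$\|\widetilde f-\theta\|\le A+2\|\widehat f-\theta\|+1600\,\sigma\sqrt H.\tag{7}$$

**First bound.** Apply Lemma 2(ii) with $\mathcal V=\mathcal F$ and $\mathcal S=\mathcal C$. With probability at least $1-e^{-x}$,

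$$\|\widehat f-\theta\|\le A+7\sigma\sqrt{H+x}.\tag{8}$$

Taking $x=\ell$ and using (7) gives $\|\widetilde f-\theta\|^2\lesssim A^2+\sigma^2(H+\ell)$ with probability at least $1-\delta$.

**Second bound.** Let $i$ be the smallest integer with $2^i\ge13/\delta$. Then $\Lambda(2^i)\asymp(h+\ell)\sqrt{H\ell}/\delta$. It suffices to prove that, with probability at least $1-\delta$,

$$\|\widetilde f-\theta\|\lesssim A+R_i.\tag{9}$$

If $i>J$, then $H+\ell\lesssim\Lambda(2^i)$, and (9) follows from the first bound.

Suppose that $i\le J$. Then $2^i\le\Lambda(2^i)\le H$, so $e^{-H}\le2^{-i}$. Work on the event that (8) holds with $x=H$ and that none of the events in Lemma 3 with $i\le j\le J$ occurs. This event has probability at least $1-13\cdot2^{-i}\ge1-\delta$.

The maximality of $J$ gives $\sigma\sqrt H<R_{J+1}\le3R_J$. Thus (8) implies $\|\widehat f-\theta\|\le A+30R_J$. If $A>R_J$, then (7) gives $\|\widetilde f-\theta\|\lesssim A$, which proves (9).

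Otherwise, let $l$ be the smallest index in $\{i,\dots,J\}$ with $A\le R_l$. Then $R_l\le\max(R_i,3A)$, and $\|G_j-\theta\|\le56R_j$ for $l\le j\le J$. We show by downward induction that $b_j=G_j$ for these $j$.

Whenever $\|b_{j+1}-\theta\|\le168R_j$, we have $\|G_j-b_{j+1}\|\le224R_j$, and so $b_j=G_j$. The premise holds for $j=J$, because $\|\widehat f-\theta\|\le31R_J$. It holds for $l\le j<J$ once $b_{j+1}=G_{j+1}$, because $56R_{j+1}\le168R_j$.

Hence $\|b_l-\theta\|\le56R_l$. Now (5) and (6) give (9).

Both remainders are nonrandom, so we may use whichever is smaller. Dividing by $n$ completes the proof. ∎

### A.2 Proof of Corollary 1

Let $C$ be the constant in Theorem 1, and let $\phi(\delta)$ be the minimum appearing there. The $(1-\delta)$-quantile of $(\|\widetilde f-f^*\|_n^2-C\mathcal O_k)_+$ is at most $C\sigma^2\phi(\delta)/n$. It therefore suffices to bound $\int_0^1\phi(\delta)\,d\delta$.

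The first alternative in $\phi$ bounds this integral by $H+2$. Using the first alternative on $(0,1/H)$ and the second on $(1/H,1)$ gives

$$\int_0^1\phi(\delta)\,d\delta\le3+\big(h+\log(eH)\big)\sqrt{H\log(eH)}\,\log H\lesssim h\sqrt H\log^{5/2}(eH).\qquad∎$$

### A.3 Proof of Corollary 2

In this proof, $C$ denotes constants that depend only on $\delta$. The assumption gives $H=4nr_k\le\sqrt n<n$. Thus $y\notin\mathcal F$ almost surely, and $\widehat\sigma$ is well defined.

Use (8), Lemma 2(i) for the subspaces of $\mathcal F$ enlarged by $\theta$, and Chebyshev's inequality. With probability at least $1-\delta/2$,

$$\|\widehat f-\theta\|\le A+C\sigma\sqrt H,\qquad|\langle\epsilon,\widehat f-\theta\rangle|\le C\sigma\sqrt H\,\|\widehat f-\theta\|,\qquad\big|\|\epsilon\|^2-n\sigma^2\big|\le C\sigma^2\sqrt n.$$

On this event, $\widehat\sigma\le C(\sigma+A/\sqrt n)$. Inequality (7) is deterministic and holds with $\widehat\sigma$ in place of $\sigma$. Consequently,

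$$\|\widetilde f-\theta\|\le C(A+\sigma\sqrt H).$$

This proves the bound with remainder $H$. It also proves the bound with remainder $h\sqrt H$ if $A>\sigma\sqrt H$, or if $n$ is below a constant depending on $\delta$.

In the remaining case, expanding $\|\epsilon-(\widehat f-\theta)\|^2$ and using $H\le\sqrt n$ gives $|\log(\widehat\sigma^2/\sigma^2)|\le C/\sqrt n$. Let $\mathcal G$ be the nonrandom set of grid values $s$ satisfying $|\log(s^2/\sigma^2)|\le C/\sqrt n$. It contains $\widehat\sigma$ and has at most $2C+1$ elements.

Write $\mathbb P_s$ for the law with mean $\theta$ and noise level $s$. For $s\in\mathcal G$ and $n$ large enough,

$$\mathbb E_s\Big(\frac{d\mathbb P_\sigma}{d\mathbb P_s}\Big)^2=\big(1-(1-\sigma^2/s^2)^2\big)^{-n/2}\le C.$$

Let $B_s$ be the event that the estimator computed with the fixed value $s$ violates the bound of Theorem 1 for noise level $s$ and confidence parameter $\delta'$. Then $\mathbb P_s(B_s)\le\delta'$. By Cauchy–Schwarz, $\mathbb P_\sigma(B_s)\le\sqrt{C\delta'}$.

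Choose $\delta'$, depending only on $\delta$, so that $|\mathcal G|\sqrt{C\delta'}\le\delta/2$. Outside $\bigcup_{s\in\mathcal G}B_s$, the required bound holds for every $s\in\mathcal G$, and hence for $s=\widehat\sigma$. ∎

### A.4 Proof of Theorem 2

By scaling, take $\sigma=1$. Let $d=\lfloor D/2\rfloor$. Consider the two choices

$$q=\Big\lfloor\frac n{KD}\Big\rfloor,\ \ \nu=1,\qquad\text{and}\qquad q=16,\ \ \nu=\min\Big\{1+\Big\lfloor\log_{16}\frac p{KD}\Big\rfloor,\ \Big\lfloor\frac n{16KD}\Big\rfloor\Big\}.$$

Both satisfy $q\ge16$, $Kd\nu q\le n$ and $2Kdq^{\nu-1}\le p$. Put $Q=Kd\nu$ and $L=Q\log q$.

The first choice gives $L\asymp KD\log(n/(KD))$. The second gives $L\asymp\min\{n,KD\log(ep/(KD))\}$. We take the one with the larger $L$, so that $L\asymp H_*$. By the choice of $C_0$, we may assume that $L$ exceeds any given universal constant.

**The design.** Form $Q$ disjoint blocks of observations, indexed by $(t,l,b)\in[K]\times[d]\times[\nu]$. Each block has $q$ points, labelled by $\mathbb Z_q=\{0,\dots,q-1\}$. For every $(t,l)$ and every $s\in\mathbb Z_q^\nu$ with $s_1=0$, introduce two features $x$ and $x'$ with the following values.

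- At point $i$ of block $(t,l,b)$, set $x=(i-s_b)\bmod q$ and $x'=q-1-x$.
- On the other blocks with first index $t$, set $x=x'=-1$.
- At all remaining observations, set $x=x'=q$.

Any unused features are constant.

For $v\in\mathbb Z_q$, consider the conditions $x\le v$ and $x'\le q-1-v$. In block $(t,l,b)$ they retain exactly the point $(v+s_b)\bmod q$. They retain all the other blocks with first index $t$, and nothing else. Thus two splits can select any one point from each of the blocks $(t,l,1),\dots,(t,l,\nu)$.

A *word* $w\in\mathbb Z_q^Q$ selects one point in each block. For each $t$, apply the corresponding $2d$ splits in succession, omitting any that discard no point. This gives a tree of depth at most $D$, with at most $2D+1$ nodes. One of its leaves consists exactly of the selected points with first index $t$. Call these $K$ trees the trees of $w$.

Let $f_w$ equal $\beta=\frac14\sqrt{\log q}$ on these $K$ leaves and zero elsewhere. If $f^*=f_w$ and the ensemble contains the trees of $w$, then $\mathcal O_1=0$.

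Call two words *separated* if they differ in more than $Q/2$ positions. For separated words, $\|f_w-f_{w'}\|^2\ge\beta^2Q=L/16$. A uniformly random word fails to be separated from a given word with probability at most

$$2^Qq^{-Q/2}\le e^{-L/4}.\tag{10}$$

**The information density.** Let $w$ be uniform and $y=f_w+\epsilon$. The logarithm of the density of $(w,y)$ relative to the product of its marginals is

$$\imath(w,y)=\sum_{\text{blocks }B}\Big(\beta y_{B,w_B}-\log\frac1q\sum_{i\in\mathbb Z_q}e^{\beta y_{B,i}}\Big).$$

Its mean $I$ is the mutual information between $w$ and $y$. This is at most the average Kullback–Leibler divergence of $N(f_w,I_n)$ from $N(0,I_n)$, so $0\le I\le\beta^2Q/2=L/32$.

By symmetry, the law of $\imath(w,y)$ given $w$ does not depend on $w$. The gradient of $\imath$ in $y$ has squared norm at most $2\beta^2Q=L/8$. The variance bound and Chebyshev's inequality give

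$$\mathbb P\big(|\imath(w,y)-I|>\sqrt L\big)\le1/8.\tag{11}$$

Write $u=I+\sqrt L$.

**Part (a).** Given $y$, draw $w'$ from the posterior distribution of $w$, conditionally independently of $w$. The ensemble consists of the trees of $w$ and $w'$, with the lexicographically smaller word first.

The law of $(w,y,w')$ has density $e^{\imath(w,y)}$ relative to the law under which $w$ is independent of $(y,w')$. By (10) and (11), the probability that the two words are not separated is at most

$$1/8+e^{u-L/4}\le1/3.$$

When they are separated, $\bar f$ has squared distance at least $L/64$ from one of $f_w$ and $f_{w'}$. Exchanging $w$ and $w'$ preserves the joint law and leaves the input of $\bar f$ unchanged. Therefore

$$\mathbb P\big(\|\bar f-f_w\|^2\ge L/64\big)\ge1/3.$$

The same inequality holds conditionally on some value of $w$. With that value fixed, the construction is an ensemble algorithm, and $\mathcal O_1=0$ for $f^*=f_w$. This proves (a).

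**Part (b).** Replace $M$ by $\min\{M,\lfloor e^{\sqrt L}\rfloor\}$, which affects only the constant in the claim. Let $\pi(w,y)$ be the fraction of words $w'$ with $\imath(w',y)\ge\imath(w,y)$.

The average of $e^{\imath(w',y)}$ over $w'$ equals one, so $\pi\le e^{-\imath(w,y)}$. If $w$ were independent of $y$, we would have $\mathbb P(\pi\le z)\le z$ for all $z>0$. A change of measure therefore gives

$$\mathbb P\big(\pi\le e^{-u-3},\ \imath(w,y)\le u\big)\le e^{-3}<1/8.$$

Together with (11), these facts show that

$$-\log\pi\in\big[(I-\sqrt L)_+,\ u+3\big]$$

with probability at least $3/4$. This interval is covered by at most $4\sqrt L/\log M$ intervals of length $\log M$. Hence some $\tau\in[0,u+3]$ satisfies

$$\mathbb P\big(e^{-\tau}/M\le\pi\le e^{-\tau}\big)\ge\frac{3\log M}{16\sqrt L}.\tag{12}$$

Draw a codebook of $S=1+\lfloor Me^\tau/4\rfloor$ independent uniform words, and let $w$ be a uniformly chosen entry. Let $X$ count the other entries whose likelihood is at least that of $w$. Given $(w,y)$, the variable $X$ is binomial with mean $\mu=(S-1)\pi$.

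On the event in (12), $\mu\in[1/8,M/4]$, and so

$$\mathbb P(1\le X<M\mid w,y)\ge1-e^{-\mu}-\mu/M\ge1/12.$$

The last inequality follows by concavity in $\mu$, after checking the two endpoints. Thus $\mathbb P(1\le X<M)\ge\log(M)/(64\sqrt L)$.

We have $\log S\le L/32+2\sqrt L+4$. By (10), all pairs of entries are separated except with probability at most $S^2e^{-L/4}\le e^{-L/8}$. We can therefore fix a pairwise separated codebook for which

$$\mathbb P(1\le X<M)\ge\frac{\log M}{100\sqrt L}.\tag{13}$$

For this codebook, likelihood ties have probability zero.

Let the ensemble algorithm return the trees of the $\min(M,S)$ entries with the highest likelihood. Then $\mathcal O_1=0$ whenever $X<M$.

Given any estimator $\bar f$, let $\bar w$ be the entry minimizing $\|\bar f-f_{\bar w}\|$. Under a uniform prior, maximum likelihood maximizes the probability of identifying $w$. Hence $\mathbb P(\bar w=w)\le\mathbb P(X=0)$, and

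$$\mathbb P(X<M,\ \bar w\ne w)\ge\mathbb P(X<M)-\mathbb P(X=0)=\mathbb P(1\le X<M).$$

On the event on the left, $\mathcal O_1=0$ and $\|\bar f-f_w\|^2\ge L/64$. Using (13) and averaging over $w$ proves (b). ∎

### A.5 Proof of Lemma 1

Every non-root node costs at least one, and all roots have the same indicator. The span of a feasible set is therefore determined by at most $K$ non-root nodes and by whether a root is present. There are at most $2(m+1)^K\le e^h$ such spans. Each has dimension at most $K+1\le h$.

The claim for $\mathcal F$ is immediate if $\mathcal F=\mathbb R^n$. Otherwise, a rule set can be written with at most $KD$, $K$ or $2K$ split conditions, for $k=1,2,3$ respectively. For $k=3$, this holds because a rule needs at most two conditions on each feature.

At most $2np$ nonempty subsets of the design are defined by a single condition. Encode a rule set by listing its conditions, marking the last condition of each rule, and padding with blanks. The alphabet has at most $4np+1\le(enp)^2$ symbols, so there are at most $e^{4nr_k}$ codes. Each code, together with the constant function, spans a space of dimension at most $K+1\le4nr_k$. ∎

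### A.6 Proof of Lemma 2

Let $P$ be the orthogonal projection onto one of the subspaces in (i). Gaussian concentration gives

$$\|PZ\|\le s\big(\sqrt{2a}+\sqrt{4a+2x}\big)\le\tfrac72s\sqrt{a+x},$$

except with probability at most $e^{-2a-x}$. A union bound proves (i).

For (ii), apply (i) to the pairwise sums of the subspaces that form $\mathcal V$. Let $v=\Pi_{\mathcal S}(\theta+Z)$ and $v'\in\mathcal S$. Then

$$\|v-\theta\|^2-\|v'-\theta\|^2\le2\langle Z,v-v'\rangle\le7s\sqrt{a+x}\,\big(\|v-\theta\|+\|v'-\theta\|\big).$$

It follows that $\|v-\theta\|\le\|v'-\theta\|+7s\sqrt{a+x}$. Minimizing over $v'$ proves (ii). ∎

### A.7 Proof of Lemma 3

Write $N=2^j$ and $R=R_j$. Since $j\le J$, we have $R\le\sigma\sqrt H$ and $N\le H$. If $\operatorname{dist}(\theta,\mathcal F)>R$, then $A>R$ always, and there is nothing to prove. We therefore assume that $\operatorname{dist}(\theta,\mathcal F)\le R$.

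**The pilot.** The vectors $U$ and $V_0$ are independent, each with law $N(\theta,2\sigma^2I_n)$. By Lemma 2(ii) with $x=H$, the event

$$\Omega=\big\{\|g-\theta\|\le15\sigma\sqrt H\big\}$$

has probability at least $1-e^{-H}\ge1-1/N$. This event depends only on $U$.

**Recurrence.** For the analysis, continue (2) and the regrowing up to time $2N$. Put $\mathcal C^{(0)}=\mathcal C$. Because $(U+V_0)/2=y$, the class $\mathcal C^{(t)}$ is the same function of $U$, $V_t$ and an independent seed for every $t$, including $t=0$.

Let $A_t=\operatorname{dist}(\theta,\mathcal C^{(t)})$, and define

$$E_t=\{A_t\le R,\ A_{t+1}>R,\ \dots,\ A_{t+N}>R\},\qquad t=0,\dots,N.$$

These events are disjoint: for $t<t'\le N$, the event $E_t$ requires $A_{t'}>R$, whereas $E_{t'}$ requires $A_{t'}\le R$.

Condition on a value of $U$ for which $\Omega$ holds. By disjointness, some $t\in\{0,\dots,N\}$ satisfies

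$$\mathbb P(E_t\mid U)\le\frac1{N+1}.\tag{14}$$

Given $U$, the chain (2) is time-homogeneous, and the seeds are independent and identically distributed. Hence there is a single function $\psi:\mathbb R^n\to[0,1]$ such that

$$\mathbb P(E_0\mid U)=\int\psi\,dP_0,\qquad\mathbb P(E_t\mid U)=\int\psi\,dP_t,$$

where

$$P_t=N\big(g+\rho^t(\theta-g),\ 2\sigma^2I_n\big)$$

is the conditional law of $V_t$.

The distance between the means of $P_0$ and $P_t$, in standard units, is

$$\Delta=\frac{(1-\rho^t)\|\theta-g\|}{\sqrt2\,\sigma}\le\frac{15N(1-\rho)\sqrt H}{\sqrt2}=\frac1{\sqrt{8\log(N+1)}}<1.$$

Under $P_0$, the variable $\log(dP_0/dP_t)$ has law $N(\Delta^2/2,\Delta^2)$. It exceeds one with probability at most $e^{-1/(8\Delta^2)}\le1/(N+1)$, and with probability zero if $\Delta=0$. Splitting the integral according to whether $dP_0/dP_t\le e$, and using (14), we obtain

$$\mathbb P(E_0\mid U)\le e\int\psi\,dP_t+\frac1{N+1}\le\frac4N.$$

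Thus $\mathbb P(E_0)\le5/N$. Outside $E_0$, the inequality $A\le R$ implies $\min_{1\le t\le N}A_t\le R$.

**Validation.** Given $U$, the pair $(W,V_1)$ is jointly Gaussian. By (2) and (3), its cross-covariance is $(2\sigma^2\rho-2\sigma^2\rho)I_n=0$. Moreover, the conditional law of $W$ is $N(\theta,s^2I_n)$, where

$$s^2=\frac{2\sigma^2}{1-\rho^2}\le60\,\sigma^2N\sqrt{H\log(N+1)}.$$

The set $\mathcal V=\mathcal C^{(1)}\cup\dots\cup\mathcal C^{(N)}$ is a function of $U,V_1,Z_2,\dots,Z_N$ and the fresh seeds. It is therefore independent of $W$. By Lemma 1, its complexity is at most $h+\log N$.

Apply Lemma 2(ii) conditionally on $\mathcal V$, with $x=\log N$. With probability at least $1-1/N$,

$$\|G_j-\theta\|\le\min_{1\le t\le N}A_t+7s\sqrt{h+2\log N}\le\min_{1\le t\le N}A_t+55R.$$

Combining the last two steps, $A\le R$ implies $\|G_j-\theta\|\le56R$ outside an event of probability at most $6/N$. ∎

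## References

Akkerman, F., Ferry, J., Guyard, T., and Vidal, T. (2026), "PACE: Prune-and-compress ensemble models," arXiv:2605.06278.

Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2024), "On the statistical complexity of sample amplification," *The Annals of Statistics*, 52.

Axelrod, B., Garg, S., Sharan, V., and Valiant, G. (2020), "Sample amplification: Increasing dataset size even when learning is impossible," in *International Conference on Machine Learning*.

Bellec, P. C. (2016), "Aggregation of supports along the Lasso path," in *Conference on Learning Theory*, arXiv:1602.03427.

Bellec, P. C., and Zhang, C.-H. (2021), "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *The Annals of Statistics*, 49, 1864–1903.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Breiman, L. (2001), "Random forests," *Machine Learning*, 45, 5–32.

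Elder, S. (2016), "Challenges in Bayesian adaptive data analysis," arXiv:1604.02492.

Friedman, J. H. (2002), "Stochastic gradient boosting," *Computational Statistics & Data Analysis*, 38, 367–378.

Friedman, J. H., and Popescu, B. E. (2008), "Predictive learning via rule ensembles," *The Annals of Applied Statistics*, 2, 916–954.

Kac, M. (1947), "On the notion of recurrence in discrete stochastic processes," *Bulletin of the American Mathematical Society*, 53, 1002–1010.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025), "Data fission: Splitting a single data point," *Journal of the American Statistical Association*, 120.

Lepski, O. V. (1990), "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35, 454–466.

Liu, B., Mazumder, R., and Radchenko, P. (2025), "Extracting interpretable models from tree ensembles: Computational and statistical perspectives," arXiv:2506.20114.

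Meinshausen, N. (2010), "Node harvest," *The Annals of Applied Statistics*, 4, 2049–2072.

Nemirovski, A. (2000), "Topics in non-parametric statistics," in *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738, Springer.

Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2024), "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques," *Electronic Journal of Statistics*, 18.

Polyanskiy, Y., Poor, H. V., and Verdú, S. (2010), "Channel coding rate in the finite blocklength regime," *IEEE Transactions on Information Theory*, 56, 2307–2359.

Rigollet, P., and Tsybakov, A. (2011), "Exponential screening and optimal rates of sparse estimation," *The Annals of Statistics*, 39, 731–771.

Xu, Z., Ghosh, S., and Tan, Y. S. (2026), "On the statistical optimality of optimal decision trees," arXiv:2603.05340.

Yajima, H., and Matsui, Y. (2026), "PINE: Pruning boosted tree ensembles with conformal in-distribution prediction equivalence," arXiv:2605.28068.
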